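# Ambient Momentum Tracking: Heavy-Ball Acceleration on Compact Submanifolds by Omitting Vector Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed momentum algorithms of Chen et al. add Riemannian gradients from different tangent spaces without transporting them. We ask what this omission costs, and prove that it is a gain. We consider objectives with Lipschitz Hessian that satisfy a relaxed form of geodesic strong convexity, with condition number $\kappa$. On the sphere, with the best constant step-size and momentum weight, the worst-case number of iterations per digit is $\Theta(\kappa^{3/4})$ under parallel transport, $\Theta(\kappa^{2/3})$ under transport by projection, and $\Theta(\kappa^{1/2})$ without transport. The accelerated rate holds on every compact submanifold of a sphere, including the Stiefel and Grassmann manifolds, and over every connected network. On the sphere, untransported momentum also accelerates, up to a logarithmic factor, with a weight chosen without knowing $\kappa$.

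**Index Terms.** Distributed optimization, compact submanifold, heavy-ball method, vector transport.

## I. Introduction

In distributed principal component analysis and related tasks, $n$ agents minimize the average $f=\frac1n\sum_i f_i$ of their private losses over a compact submanifold $\mathcal M\subset\mathbb R^{d\times r}$:

$$\min\ \frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_n\in\mathcal M. \tag{1}$$

Gradient tracking reaches stationary points of (1) at the rate $\mathcal O(1/K)$ [2], [3], and linear rates are known under local conditions [4]. Ref. [5] obtained an accelerated rate for principal component analysis. Ref. [1] added momentum to gradient tracking in two algorithms, DRGTM and RMTracking. Its step-size condition forces $\alpha\to0$ as the momentum weight $\beta$ tends to one.

Riemannian momentum is normally moved to the new tangent space after each step [6]. In [1] it is left in the ambient space, where it acquires a normal component. This raises the question studied here: *does momentum converge faster with transport or without it?*

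The Euclidean theory gives little hope for either version. The heavy-ball method accelerates on quadratics [7], but Ref. [8] used cycles to show that no constant parameters accelerate it on all smooth strongly convex functions. Ref. [9] found the optimal constant in that non-accelerated rate. Ref. [10] studied what can be recovered when the parameters also depend on higher derivatives and on the initial error.

Other algorithms do accelerate without a Lipschitz Hessian. Examples are Riemannian Nesterov schemes [11], [12] and, for unknown $\kappa$, restarted Euclidean schemes [13]. Our subject is the plain heavy-ball recursion with constant parameters.

**TABLE I.** Iterations per digit. In the last three rows, $\kappa$ also accounts for the Lipschitz constant of the Hessian.

| Method | Domain | Objective | Network | Iterations |
|---|---|---|---|---|
| Heavy ball [8], [9] | Euclidean | smooth, strongly convex | no | $\Theta(\kappa)$ |
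| ADePM [5] | Stiefel | quadratic | yes | $\mathcal O(\kappa^{1/2})$ |
| Parallel transport (**this paper**) | sphere | Assumptions 2, 3 | no | $\Theta(\kappa^{3/4})$ |
| Projection transport (**this paper**) | sphere | Assumptions 2, 3 | no | $\Theta(\kappa^{2/3})$ |
| No transport (**this paper**) | submanifold of a sphere | Assumptions 2, 3 | yes | $\mathcal O(\kappa^{1/2})$ |

Several of our tools are borrowed. The normal momentum behaves like the auxiliary friction variable that Ref. [14] introduces by design. Growth of a norm under orthogonal updates is familiar from weight normalization [15]. Our energy is of the Störmer–Verlet type, as in [10], and we estimate it with the trapezoidal inequality of [16]. The cross term in our Lyapunov functions is standard; see [17] for manifolds. The polygonal cycles follow [8], and the treatment of the network as a perturbation follows [18].

### A. Contribution

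1. We prove an $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ complexity for untransported momentum, with a step-size independent of $\beta$ and $\kappa$ (Theorem 1). The initial error need not shrink as $\kappa$ grows. We know of no earlier bound of this kind for a constant-parameter Riemannian heavy-ball method, even with one agent.
2. We determine the exact exponents $3/4$ and $2/3$ for the two standard transports, so neither can match this rate (Theorem 2).
3. On the sphere, we show that taking $\beta$ too close to one gains a factor that is exponentially small in $1/(1-\beta)$. This gives acceleration without knowledge of $\kappa$ (Theorem 3).

### B. Notation

We use the Frobenius norm and inner product. A hat denotes an average over agents. We write $\gamma=1-\beta$ and $f^*=\min_{\mathcal M}f$. The positive constants $c,C$ may change from line to line. They depend only on $\mathcal M$ and on the number $\zeta$ in Assumption 3.

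## II. Preliminaries

### A. Compact Submanifold

Throughout, $\mathcal M$ is a smooth compact submanifold without boundary, **contained in the unit sphere**. The Stiefel manifold and the Grassmann manifold of rank-$r$ projectors qualify after scaling by $1/\sqrt r$.

Let $P_x$ be the orthogonal projector onto $T_x\mathcal M$, and let $\mathcal P_{\mathcal M}$ be a nearest-point map. Then

$$P_xx=0,\qquad \|P_x-P_y\|_{\rm op}\le C\|x-y\|. \tag{2}$$

There is $\Gamma>0$ such that $\mathcal P_{\mathcal M}$ is single-valued and $2$-Lipschitz on the set of points within distance $\Gamma/2$ of $\mathcal M$ [3], [19].

### B. Consensus Problem

**Assumption 1.** The mixing matrix $W$ is symmetric and doubly stochastic, and $\sigma_2:=\|W-\frac1n\mathbf 1\mathbf 1^\top\|_{\rm op}<1$.

Put $\eta=\sqrt n\,\sigma_2^t$, where $t$ is the number of consensus steps. For any $y_1,\dots,y_n$ and any $y$,

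$$\max_i\Big\|\sum_jW^t_{ij}y_j-\hat y\Big\|\le\eta\max_j\|y_j-y\|. \tag{3}$$

### C. Lipschitz and Growth Conditions

**Assumption 2.** Each $\operatorname{grad}f_i$ is bounded by $L$ and is $L$-Lipschitz on $\mathcal M$ in the ambient norm. For all $x,y\in\mathcal M$,

$$\Big|f(y)-f(x)-\tfrac12\langle\operatorname{grad}f(x)+\operatorname{grad}f(y),y-x\rangle\Big|\le L\|y-x\|^3. \tag{4}$$

Inequality (4) holds for some $L$ whenever $f$ has a Lipschitz Hessian. Indeed, for nearby points it is the trapezoidal rule for $f\circ\mathcal P_{\mathcal M}$, whose Euclidean gradient on $\mathcal M$ is $\operatorname{grad}f$.

**Lemma 1.** *Under Assumption 2, $\|\operatorname{grad}f(x)\|^2\le2L(f(x)-f^*)$.*

*Proof.* A unit-speed geodesic has normal acceleration, so the derivative of $f$ along it is $L$-Lipschitz. Follow the geodesic in the direction $-\operatorname{grad}f(x)$ for a length $\|\operatorname{grad}f(x)\|/L$. ∎

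All agents start from a common point $x_0$ and a common momentum $m_0$. The initial error is

$$\Delta:=f(x_0)-f^*+\tfrac\alpha2\|m_0\|^2 .$$

**Assumption 3.** We have $0<\Delta\le L$. There are $\mu\in[0,L]$, $\zeta\ge1$ and a $\zeta$-Lipschitz map $e:\mathcal M\to\mathbb R^{d\times r}$, vanishing at a minimizer, such that

$$\tfrac\mu2\|e(x)\|^2\le f(x)-f^*\le\langle\operatorname{grad}f(x),e(x)\rangle\quad\text{whenever } f(x)-f^*\le2\Delta. \tag{5}$$

The map $e$ plays the role of $x-x^*$, and $\|e\|\le2\zeta$. We set $\kappa=L/\mu$. Section V gives examples.

## III. Momentum Algorithms over a Compact Submanifold

### A. Transported Momentum

With one agent, the usual Riemannian heavy-ball method is

$$m_{k+1}=\beta\,\mathcal T_km_k+\operatorname{grad}f(x_k),\qquad x_{k+1}=\mathcal P_{\mathcal M}(x_k-\alpha m_{k+1}). \tag{6}$$

Here $m_0\in T_{x_0}\mathcal M$ and $\mathcal T_0=I$. For $k\ge1$, $\mathcal T_k$ is either parallel transport along the shortest geodesic from $x_{k-1}$ to $x_k$, or the projection $P_{x_k}$.

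### B. Algorithm AMTracking

Taking $\mathcal T_k=I$ in (6) gives exactly DRGTM [1] with one agent. Our network version differs from DRGTM only in that the momentum is also mixed.

> **Algorithm 1: Ambient Momentum Tracking (AMTracking)**
>
> Set $x_{i,0}=x_0$, $m_{i,0}=m_0$ and $s_{i,0}=\operatorname{grad}f_i(x_0)$. For $k=0,1,\dots$, each agent computes:
>
> 1. $m_{i,k+1}=\sum_jW^t_{ij}\,(\beta m_{j,k}+P_{x_{j,k}}s_{j,k})$
> 2. $x_{i,k+1}=\mathcal P_{\mathcal M}\big(\sum_jW^t_{ij}x_{j,k}-\alpha m_{i,k+1}\big)$
> 3. $s_{i,k+1}=\sum_jW^t_{ij}s_{j,k}+\operatorname{grad}f_i(x_{i,k+1})-\operatorname{grad}f_i(x_{i,k})$

The three sums use the same $t$ communication rounds. We build on DRGTM because RMTracking applies each gradient one iteration late, and a delayed heavy ball does not accelerate even on quadratics [20].

The following heuristic, which is not used in the proofs, predicts Table I. A step of length $h\lesssim\sqrt{\alpha L}$ can gain a fraction $\alpha Lh$ of its kinetic energy through discretization error. The fraction lost is of order $\gamma$ under parallel transport and $\gamma+h^2$ under projection. Without transport, the normal component accumulates for $1/\gamma$ steps, and the loss becomes $\gamma+h^2/\gamma\ge2h$. For the loss to exceed the gain at every $h$, the three methods need, respectively,

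$$\gamma\gtrsim(\alpha L)^{3/2},\qquad\gamma\gtrsim(\alpha L)^2,\qquad\alpha L\lesssim1 .$$

## IV. Convergence Analysis of AMTracking

We run Algorithm 1 under Assumptions 1–3, with

$$\ell:=\alpha L\le\ell_0,\qquad0<\gamma\le\sqrt\ell,\qquad\sqrt n\,\sigma_2^t\le c_0\,\ell^2\gamma^4\alpha\Delta. \tag{7}$$

The small constants $\ell_0,c_0$ depend only on $\mathcal M$ and $\zeta$, and are chosen last. We measure the error by

$$\mathcal E_k:=\max_i\big(f(x_{i,k})-f^*\big)+L\max_{i,j}\|x_{i,k}-x_{j,k}\|^2 .$$

By Lemma 1, it also controls the gradient of $f$.

### A. Technical Lemmas

In the lemmas and in all proofs of upper bounds, we multiply $f_i$, $m_{i,k}$ and $s_{i,k}$ by $\alpha$. The step-size becomes $1$, and $L,\mu,\Delta$ become $\ell,\alpha\mu,\alpha\Delta$.

Starting from $(x_0,m_0)$, define a reference sequence by

$$m_{k+1}=\hat m_{k+1}+x_k-\hat x_k,\qquad x_{k+1}=\mathcal P_{\mathcal M}(x_k-m_{k+1}).$$

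Write $g_k=\operatorname{grad}f(x_k)$, and define the perturbation $b_k$ by

$$m_{k+1}=\beta m_k+g_k+b_k. \tag{8}$$

For one agent, $b_k=0$. We abbreviate $P_k=P_{x_k}$ and $e_k=e(x_k)$, and set

$$F_k=f(x_k)-f^*,\quad H_k=F_k+\tfrac12\|m_k\|^2,\quad d_{k+1}=x_{k+1}-x_k,\quad\delta_k=\max_i\|x_{i,k}-x_k\|.$$

In particular, $H_0=\alpha\Delta\le\ell$. Since $x_{k+1}$ is a nearest point,

$$d_{k+1}=-m_{k+1}-\nu_{k+1},\qquad P_{k+1}\nu_{k+1}=0,\qquad\|\nu_{k+1}\|\le\|m_{k+1}\|. \tag{9}$$

Hence $\|d_{k+1}\|\le2\|m_{k+1}\|$, and (2) gives

$$|\langle g_k,\nu_{k+1}\rangle|\le C\|g_k\|\,\|d_{k+1}\|\,\|m_{k+1}\|. \tag{10}$$

The network error is small compared with the recent steps.

**Lemma 2.** *Let $h_0=\sqrt{H_0}$ and $h_{k+1}=h_k/2+\|d_{k+1}\|$. If $H_j\le2\ell$ for all $j\le k$, then $\delta_k+\|b_k\|\le\ell\gamma^2h_k/10$.*

*Proof.* See Appendix A. ∎

The next lemma is the property that transport destroys: the radial momentum stores the squared step lengths.

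**Lemma 3.** *The numbers $\xi_k=-\langle m_k,x_k\rangle$ satisfy*

$$\xi_{k+1}\ge\beta\xi_k+\tfrac12\|d_{k+1}\|^2-\|b_k\|. \tag{11}$$

*Proof.* By (9), $\|m_{k+1}+d_{k+1}\|\le\|m_{k+1}\|$, so $-\langle m_{k+1},d_{k+1}\rangle\ge\frac12\|d_{k+1}\|^2$. Since $g_k\perp x_k$, (8) gives $-\langle m_{k+1},x_k\rangle\ge\beta\xi_k-\|b_k\|$. Add the two inequalities. ∎

**Lemma 4.** *Let $E_k=F_k+\frac12\langle g_k,m_k\rangle+\frac{1+\beta}4\|m_k\|^2$. Then $|E_k-H_k|\le\sqrt\ell H_k$ and*

$$E_{k+1}-E_k=-\tfrac\gamma4\|m_k+m_{k+1}\|^2+R_k, \tag{12}$$

*where*

$$|R_k|\le\ell\|d_{k+1}\|^3+C\|g_k\|\|d_{k+1}\|\|m_{k+1}\|+\|b_k\|\|m_k+m_{k+1}\|.$$

*If $H_j\le2\ell$ for all $j\le k$, then also*

$$\delta_k+\|b_k\|\le\ell\gamma^2\sqrt{H_k},\qquad\|m_{k+1}\|\le2\sqrt{H_k},\qquad H_{k+1}\ge\tfrac45H_k. \tag{13}$$

*Proof.* Lemma 1 gives $|\langle g_k,m_k\rangle|\le\sqrt\ell H_k$, and the first claim follows from $\gamma\le\sqrt\ell$. By (4) and (9), up to an error of size $\ell\|d_{k+1}\|^3$,

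$$F_{k+1}-F_k=-\tfrac12\langle g_{k+1},m_{k+1}\rangle-\tfrac12\langle g_k,m_{k+1}+\nu_{k+1}\rangle .$$

By (8),

$$\langle g_k+b_k,m_k+m_{k+1}\rangle=\tfrac{1+\beta}2\big(\|m_{k+1}\|^2-\|m_k\|^2\big)+\tfrac\gamma2\|m_k+m_{k+1}\|^2 .$$

These two relations and (10) prove (12).

For (13), we show by induction that $h_k\le10\sqrt{H_k}$. This bound and Lemma 2 give the first inequality. The second follows from (8) and Lemma 1. Then (12) gives $|E_{k+1}-E_k|\le C\sqrt\ell H_k$, which implies the third. Finally,

$$h_{k+1}\le5\sqrt{H_k}+2\sqrt{2H_{k+1}}\le10\sqrt{H_{k+1}}.\qquad∎$$

### B. Convergence Analysis

Lemma 3 keeps the accumulated error $\sum|R_k|$ small over $\mathcal O(1/\gamma)$ iterations, however small $\gamma$ is.

**Lemma 5.** *There is a constant $A\ge1$ with the following property. Let $N=\lceil A/\gamma\rceil$. Suppose that $H_j\le2H_0$ for $j\le k_0$ and that $H_{k_0}\le D\le H_0$. Then $H_k\le2D$ for $k_0\le k\le k_0+N$, and*

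$$\sum_{k=k_0}^{k_0+N-1}\|d_{k+1}\|^2\le CA\sqrt D,\qquad\sum_{k=k_0}^{k_0+N-1}|R_k|\le CA\sqrt\ell\,D. \tag{14}$$

*If moreover $\gamma\|e_k\|\le2\sqrt D$ for $k_0\le k\le k_0+N$, then $H_{k_0+N}\le D/2$.*

*Proof.* See Appendix B. ∎

**Theorem 1 (acceleration).** *Let Assumptions 1–3 and (7) hold. If $1-\beta\le\sqrt{\alpha\mu}$, then for all $k$,*

$$\mathcal E_k\le C\Delta\exp\big(-c(1-\beta)k\big).$$

*If instead $1-\beta\le\sqrt{\alpha\Delta}/\zeta$, with $\mu=0$ allowed, the same bound holds with the additional term $C(1-\beta)^2/\alpha$.*

*Proof.* See Appendix B. ∎

With $\alpha=\ell_0/L$ and $1-\beta=\sqrt{\alpha\mu}$, each agent needs $\mathcal O(\sqrt\kappa\log(\Delta/\epsilon))$ gradients to reach $\mathcal E_k\le\epsilon$. It suffices to take $t=\mathcal O\big(\log(2n\kappa L/\Delta)/(1-\sigma_2)\big)$, which is independent of $\epsilon$. For $\mu=0$, the choice $1-\beta=C\log K/K$ gives $\mathcal E_K=\mathcal O(L\log^2K/K^2)$.

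To compare the three versions of (6), fix $n=1$, $\mathcal M=\mathbb S^2$, $\zeta=2$, $L$ and $\mu$. Call $Q>0$ *attainable* if there are $\alpha>0$, $\beta\in[0,1)$ and $B<\infty$ such that

$$f(x_k)-f^*\le B\Delta Q^k\quad\text{for all }k,$$

for every $f$, $x_0$ and tangent $m_0$ satisfying Assumptions 2 and 3. The numbers $\alpha,\beta,B$ may depend on $L$ and $\mu$. Let $Q^*$ be the infimum of the attainable rates.

**Theorem 2 (the cost of transport).** *As $\kappa\to\infty$,*

$$1-Q^*=\begin{cases}\Theta(\kappa^{-3/4})&\text{with parallel transport},\\ \Theta(\kappa^{-2/3})&\text{with transport by projection},\\ \Theta(\kappa^{-1/2})&\text{without transport}.\end{cases}$$

*Proof.* See Appendix D. ∎

As in [8], the cycles behind the first two cases start with nonzero momentum. Theorem 1 covers the same initial states.

On a Euclidean quadratic, a weight $\beta$ too close to one makes both characteristic roots have modulus $\sqrt\beta$. The error then decays only like $\beta^k$. Untransported momentum does much better.

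**Theorem 3 (unknown condition number).** *Let $\mathcal M$ be a unit sphere of any dimension, and let $m_0=0$. Let Assumptions 1–3 and (7) hold, with $1-\beta\le\sqrt{\alpha\mu}$. Then for all $k\ge C\log(2+\Delta/\mu)/(1-\beta)$,*

$$\mathcal E_k\le C\Delta\exp\Big(-c\,\frac{\sqrt{\alpha\min\{\mu,\Delta\}}}{1-\beta}-c(1-\beta)k\Big).$$

*Proof.* See Appendix E. ∎

For a budget of $K$ iterations, take $\alpha=\ell_0/L$ and $1-\beta=C\log K/K$ with $C$ large. Neither choice involves $\mu$. Once $1-\beta\le\sqrt{\alpha\mu}$, we have $\Delta/\mu\le K^2$, so the theorem applies at $k=K$. For $\Delta\ge\mu$ it gives

$$\mathcal E_K\le C\Delta\exp\Big(-\frac{cK}{\sqrt\kappa\,\log K}\Big).$$

For the same weight, $\beta^K$ is only polynomially small in $K$.

## V. Examples

*Geodesically strongly convex objectives.* Suppose the sublevel set in (5) lies in a closed geodesically convex ball around $x^*$, of radius below the injectivity radius, on which $f$ is $\mu$-strongly convex. Then $e(x)=-\operatorname{Log}_xx^*$ satisfies (5). This map is Lipschitz on the ball with a constant independent of $f$, and Kirszbraun's theorem extends it to $\mathcal M$.

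*Leading eigenvector.* Let $f(x)=-\frac12x^\top Sx$ on the sphere, where $S$ has top eigenvector $x^*$ and eigengap $\mu$. Put $e(x)=x-\langle x,x^*\rangle x^*$. Then

$$f-f^*\ge\tfrac\mu2\|e\|^2,\qquad\langle\operatorname{grad}f,e\rangle=2(1-\|e\|^2)(f-f^*).$$

So (5) holds with $\zeta=1$ when $\Delta\le\mu/8$.

## VI. Conclusion

Omitting vector transport improves the worst-case exponent of constant-parameter Riemannian momentum from $3/4$ or $2/3$ to $1/2$. The reason is that the normal component records recent motion and limits the energy that discretization can inject. The results are theoretical, and the constants are not optimized. We leave open single-step consensus, lower bounds for runs started at rest, and an extension of Theorem 3 to Stiefel manifolds.

## Appendix

### A. Proof of Lemma 2

Let $\delta^m_k=\max_i\|m_{i,k}-\hat m_k\|$ and $\delta^s_k=\max_i\|s_{i,k}-\hat s_k\|$. Averaging step 3 gives $\hat s_k=\frac1n\sum_i\operatorname{grad}f_i(x_{i,k})$, so $\|\hat s_k-g_k\|\le\ell\delta_k$. Also $\delta^s_0\le2\ell$ and $\delta^s_{k+1}\le\eta\delta^s_k+4\ell$, so $\|s_{i,k}\|\le9\ell$.

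By (2), $\|P_{x_{i,k}}s_{i,k}-g_k\|\le\delta^s_k+C\delta_k$. Therefore (3) yields

$$\begin{aligned}\delta^m_{j+1}&\le\eta(\delta^m_j+\delta^s_j+C\delta_j),\\ \delta_{j+1}&\le2(\eta\delta_j+\delta^m_{j+1}),\\ \delta^s_{j+1}&\le\eta\delta^s_j+2\ell(\delta_j+\delta_{j+1}+\|d_{j+1}\|).\end{aligned}$$

The second line uses the Lipschitz property of $\mathcal P_{\mathcal M}$. It is valid when $\|m_{j+1}\|$ and $\eta\delta_j+\delta^m_{j+1}$ are both at most $\Gamma/4$.

Set $z_j=\delta_j+\delta^m_j+\sqrt\eta\,\delta^s_j$. Then $z_0\le\sqrt\eta$ and

$$z_{j+1}\le C\sqrt\eta\,z_j+\sqrt\eta\,\|d_{j+1}\|\le z_j/2+\sqrt\eta\,\|d_{j+1}\|.$$

By induction, $z_j\le\sqrt{\eta/H_0}\,h_j$ for $j\le k$. Both validity conditions hold at each step $j<k$: we have $\|m_{j+1}\|\le2\sqrt\ell$, and $\eta\delta_j+\delta^m_{j+1}\le C\sqrt\eta\,z_j$ with $z_j\le h_j\le5$.

Put $y_k=x_k-\hat x_k$, with $y_{-1}=0$ and $\delta_{-1}=0$. Averaging step 1 gives

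$$b_k=P_k(\hat s_k-g_k)+\frac1n\sum_i(P_{x_{i,k}}-P_k)s_{i,k}+y_k-\beta y_{k-1}.$$

Thus $\|b_k\|\le C(\delta_k+\delta_{k-1})$. Since $h_{k-1}\le2h_k$, we obtain $\delta_k+\|b_k\|\le C\sqrt{\eta/H_0}\,h_k$. The last condition in (7) gives the claim. ∎

### B. Proofs of Lemma 5 and Theorem 1

The constants $C$ in this proof do not depend on $A$. We take $A\sqrt\ell$ small, and note that $\gamma N\le2A$.

*Step 1: boundedness.* Suppose $H_j\le2D$ for $k_0\le j\le k$, where $k<k_0+N$. Sums in this step run over these $j$. By (13), $\|m_j\|,\|m_{j+1}\|\le C\sqrt D$ and $\|b_j\|\le C\ell\gamma^2\sqrt D$. Summing (11) gives

$$\tfrac12\sum\|d_{j+1}\|^2\le\xi_{k+1}-\xi_{k_0}+\sum(\gamma\xi_j+\|b_j\|)\le CA\sqrt D .$$

Let $a_j=\langle g_j,m_j\rangle$, so that $|a_j|\le C\ell\sqrt D$. By (8)–(10), Young's inequality and $\|m_{j+1}\|^2\le C\ell$,

$$\begin{aligned}a_{j+1}=-\langle g_{j+1},d_{j+1}\rangle&\ge\langle g_j,m_{j+1}+\nu_{j+1}\rangle-\ell\|d_{j+1}\|^2\\&\ge\beta a_j+\tfrac12\|g_j\|^2-C\ell\|d_{j+1}\|^2-\|b_j\|^2 .\end{aligned}$$

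Summing gives $\sum\|g_j\|^2\le CA\ell\sqrt D$. The Cauchy–Schwarz inequality now yields

$$\sum|R_j|\le CA\ell D+C\sqrt D\,\big(A\ell\sqrt D\cdot A\sqrt D\big)^{1/2}+CA\ell\gamma D\le CA\sqrt\ell\,D .$$

Hence $E_{k+1}\le E_{k_0}+CA\sqrt\ell D$, and so $H_{k+1}\le2D$. Induction proves the first claim and (14).

*Step 2: halving.* Sums now run over $k_0\le j<k_0+N$. By (12) and (14), $\gamma\sum\|m_j+m_{j+1}\|^2\le CD$. We have $m_j+m_{j+1}=(1+\beta)m_j+g_j+b_j$ and $\|g_j+b_j\|^2\le C\ell D$. Consequently,

$$\gamma\sum\big(\|m_j\|^2+\|m_{j+1}\|^2\big)\le CD,\qquad\gamma\sum\|m_j\|\le C\sqrt{AD}. \tag{15}$$

Let $J_j=\langle m_j,e_j\rangle$. Since $F_j\le2H_0$, (5) applies and gives

$$J_{j+1}-\beta J_j=\langle g_j+b_j,e_j\rangle+\langle m_{j+1},e_{j+1}-e_j\rangle\ge F_j-\|b_j\|\|e_j\|-2\zeta\|m_{j+1}\|^2 .$$

Multiply by $\gamma$ and sum. Using $\gamma|J_j|\le2\sqrt D\|m_j\|$ and (15), we get $\gamma\sum H_j\le C_1\sqrt A\,D$, with $C_1\ge1$ independent of $A$.

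Choose $A=16C_1^2$. As $\gamma N\ge A$, some $j$ in the window has $H_j\le D/4$. Then $E_{k_0+N}\le E_j+CA\sqrt\ell D$, and so $H_{k_0+N}\le D/2$. This proves Lemma 5.

*Step 3: Theorem 1.* Suppose $\gamma^2\le\alpha\mu$. Then (5) gives $\gamma\|e_k\|\le\sqrt{2F_k}\le2\sqrt D$ in every window. Apply Lemma 5 at $k_0=jN$ with $D=2^{-j}H_0$, for $j=0,1,\dots$. This gives

$$H_k\le2^{1-\lfloor k/N\rfloor}H_0. \tag{16}$$

Suppose instead that $\zeta^2\gamma^2\le H_0$. Use $D=\max\{2^{-j}H_0,\zeta^2\gamma^2\}$ and $\|e_k\|\le2\zeta$. This adds $2\zeta^2\gamma^2$ to (16).

Finally, (4) and Lemma 1 give

$$\alpha\mathcal E_k\le C(F_k+\delta_k^2), \tag{17}$$

where $\mathcal E_k$ is in the original units. By (13), the right side is at most $CH_k$. ∎

### C. Two Key Inequalities on the Sphere

Let $(x_k)$ be any sequence on a unit sphere with $\langle x_k,x_{k+1}\rangle>0$, and let $p_0$ be tangent at $x_0$. In the scaled units, define

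$$q_k=-P_kd_{k+1},\qquad p_{k+1}=-P_{k+1}d_{k+1},\qquad v_k=g_k+p_k-q_k,$$

$$Y_k=F_k+\tfrac12\|p_k\|^2,\qquad Z_k=Y_k+\tfrac12\langle g_k,p_k\rangle,\qquad I_k=\langle p_k,e_k\rangle .$$

The vector $v_k$ is the friction acting at step $k$. Both $\|q_k\|$ and $\|p_{k+1}\|$ equal the sine of the angle between $x_k$ and $x_{k+1}$. Also $\|d_{k+1}\|\le2\|q_k\|$, $\|p_{k+1}-q_k\|\le\|d_{k+1}\|^2$ and $|Z_k-Y_k|\le\sqrt\ell Y_k$.

By (4), $F_{k+1}-F_k$ equals $-\frac12\langle g_k,q_k\rangle-\frac12\langle g_{k+1},p_{k+1}\rangle$ up to $8\ell\|q_k\|^3$. This gives the first key inequality:

$$\big|Z_{k+1}-Z_k+\tfrac12\langle v_k,p_k+q_k\rangle\big|\le8\ell\|q_k\|^3. \tag{18}$$

**Lemma 6.** *Suppose that $F_k\le2\alpha\Delta$ and*

$$\|q_k-p_k\|\le C\sqrt{\ell Y_k},\qquad\|v_k\|\|e_k\|\le C\|p_k\|\sqrt{F_k}+C\sqrt\ell\,Y_k. \tag{19}$$

*Then, for small $\ell$ and a constant $C_2\ge3$,*

$$I_{k+1}-I_k\ge\tfrac12F_k-C_2\|p_k\|^2. \tag{20}$$

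*Let $\theta=1/(4C_2)$, $0<\omega\le\sqrt{\alpha\mu}$ and $V_k=Z_k-\theta\omega I_k$. If also*

$$Z_{k+1}-Z_k\le-\tfrac\omega2\|p_k\|^2+\tfrac{\theta\omega}4Y_k, \tag{21}$$

*then $V_{k+1}\le(1-\theta\omega/5)V_k$. Moreover, $|V_j-Y_j|\le Y_j/5$ whenever $F_j\le2\alpha\Delta$.*

*Proof.* We have

$$\begin{aligned}I_{k+1}-I_k&=\langle p_{k+1},e_{k+1}-e_k\rangle+\langle p_{k+1}-q_k,e_k\rangle+\langle g_k-v_k,e_k\rangle\\&\ge F_k-C\|q_k\|^2-\|v_k\|\|e_k\|.\end{aligned}$$

Now (19) and Young's inequality give (20). By (5), $\omega|I_j|\le\|p_j\|\sqrt{2F_j}\le Y_j$, which gives the last claim. Combining (20) and (21),

$$V_{k+1}-V_k\le-\tfrac\omega4\|p_k\|^2-\tfrac{\theta\omega}2F_k+\tfrac{\theta\omega}4Y_k\le-\tfrac{\theta\omega}4Y_k\le-\tfrac{\theta\omega}5V_k.\qquad∎$$

### D. Proof of Theorem 2

Put $a=3/2$ for parallel transport and $a=2$ for projection. The claimed exponent is $a/(2a-1)$.

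*Step 1: the rates are attained.* Without transport, use Theorem 1. For the other two methods, work in scaled units with $\gamma=\sqrt{\alpha\mu}$, and let $\Phi(p)=p/\sqrt{1-\|p\|^2}$.

In (6) we have $m_{k+1}=\Phi(q_k)$. The vector $\mathcal T_km_k$ equals $p_k$ for projection and $\Phi(p_k)$ for parallel transport. Define $p_0$ by the same relation, so that $Y_0\le\alpha\Delta$. Assume inductively that $Y_k\le\frac32\alpha\Delta$. Then $\|q_k\|\le C\sqrt{Y_k}\le C\sqrt\ell$.

For projection, $v_k=\gamma p_k+\tau q_k$ with $\frac12\|q_k\|^2\le\tau\le\|q_k\|^2$. Hence $\|q_k-p_k\|\le C\sqrt{\ell Y_k}\le C\ell$, and (18) gives

$$Z_{k+1}-Z_k\le-\gamma\|p_k\|^2+C\gamma\sqrt\ell\,Y_k-\tfrac12\|q_k\|^4+C\ell\|q_k\|^3 .$$

The last two terms sum to at most $C\ell^2\|q_k\|^2$.

For parallel transport, $v_k=\gamma\Phi(p_k)+(\Phi-\mathrm{id})(q_k)-(\Phi-\mathrm{id})(p_k)$. The map $\Phi-\mathrm{id}$ is $CY_k$-Lipschitz on a ball containing $p_k$ and $q_k$. It follows that $\|q_k-p_k\|\le C\sqrt{\ell Y_k}$ and $\|v_k-\gamma p_k\|\le C\sqrt\ell\,Y_k^{3/2}$.

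In both cases $\|v_k\|\le\gamma\|p_k\|+CY_k^{3/2}$, so (19) holds, and (18) gives

$$Z_{k+1}-Z_k\le-\gamma\|p_k\|^2+C(\gamma\sqrt\ell+\ell^a)Y_k .$$

Take $\ell=c\kappa^{-1/(2a-1)}$ with $c$ small. Then $\ell^a/\gamma=c^{a-1/2}$, so (21) holds with $\omega=\gamma$. Inequality (21) first gives $Y_{k+1}\le2\alpha\Delta$. Lemma 6 then gives $Y_{k+1}\le\frac32(1-\theta\gamma/5)^{k+1}Y_0$, which closes the induction. Here $\gamma=\sqrt{\ell/\kappa}=\Theta(\kappa^{-a/(2a-1)})$.

*Step 2: test functions.* We return to the original units. Write $x=(u,x^{(3)})$ with $u\in\mathbb R^2$, and let $f(x)=G(u)$. Suppose $G(0)=0$ and that, on the unit disc, the derivatives of $G$ up to order three are bounded by $30$ and

$$G(u)\ge\max\{2\mu\|u\|^2,\|u\|^4/80\},\qquad\langle\nabla G(u),u\rangle\ge G(u). \tag{22}$$

Assumption 2 then holds with an absolute constant $L_0\ge1$. By scaling we may assume $L=L_0$, so that $\mu=L_0/\kappa$ is small.

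Take $e(x)=2(u,0)$. Then $\langle\operatorname{grad}f,e\rangle=2(1-\|u\|^2)\langle\nabla G,u\rangle$. If $\Delta\le10^{-3}$, the sublevel set in (5) lies in $\{\|u\|^2\le\frac12\}$, and Assumption 3 holds.

*Step 3: local constraints.* Let $(\alpha,\beta)$ attain some $Q<1$. The functions $\frac12\|u\|^2$ and $2\mu\|u\|^2+\|u\|^4$ satisfy (22). Their Hessians at the pole are $\lambda I$, with $\lambda=1$ and $\lambda=4\mu$. All three methods linearize there to

$$u_{k+1}=(1+\beta-\alpha\lambda)u_k-\beta u_{k-1}.$$

Let the initial state tend to the equilibrium in the definition of an attainable rate. This shows that both roots of $z^2-(1+\beta-\alpha\lambda)z+\beta$ have modulus at most $\sqrt Q$.

For $\lambda=1$ this forces $\alpha\le4$. The product of the roots is $\beta$, so $1-Q\le\gamma$. If $4\alpha\lambda\le\gamma^2$, the polynomial is positive at $1$ and nonpositive at $1-2\alpha\lambda/\gamma$, so $1-Q\le4\alpha\lambda/\gamma$. If $4\alpha\lambda>\gamma^2$, this last bound follows from $1-Q\le\gamma$. Hence

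$$1-Q\le\min\{\gamma,\,16\alpha\mu/\gamma\}\le8\sqrt\mu. \tag{23}$$

This settles the untransported case.

*Step 4: cycles.* We show that the transported methods also need $\gamma>c_1^2\alpha^a$, for a small absolute constant $c_1$. Suppose not. Set $N=\lceil16/\sqrt\alpha\rceil$ and $\psi=2\pi/N$. Let $\rho=c_1$ for parallel transport and $\rho=c_1\sqrt\alpha$ for projection. Consider the periodic sequence

$$u_k=\rho(\cos k\psi,\sin k\psi),\qquad x_k=\big(u_k,\sqrt{1-\rho^2}\big),$$

and put $s=\langle x_k,x_{k+1}\rangle=1-\rho^2(1-\cos\psi)$.

The momenta that produce these steps are $\alpha m_{k+1}=-P_kx_{k+1}/s$. They satisfy $\alpha\beta\,\mathcal T_km_k=\tilde\beta P_kx_{k-1}/s$, where $\tilde\beta=\beta$ for parallel transport and $\tilde\beta=s\beta$ for projection. We start the method from the transported momentum at $x_0$.

Let $u_k^\perp$ be $u_k$ rotated by $\pi/2$. The sequence solves (6) provided that

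$$\operatorname{grad}f(x_k)=-\frac{P_k(x_{k+1}+\tilde\beta x_{k-1})}{\alpha s}=P_k(\lambda u_k-\lambda'u_k^\perp,\,0),$$

where

$$\lambda=\frac{(1+\tilde\beta)(1-\cos\psi)}{\alpha s}\in\Big[\frac1{20},\frac15\Big],\qquad\lambda'=\frac{(1-\tilde\beta)\sin\psi}{\alpha s}.$$

Fix a smooth function $\chi$ supported in $(\frac12,2)$ with $\chi(1)=1$, and let $\varphi$ be the polar angle of $u$. The required gradients are those of

$$G(u)=\tfrac\lambda2\|u\|^2+\Psi(u),\qquad\Psi(u)=-\frac{\lambda'\rho^2}N\,\chi\Big(\frac{\|u\|}\rho\Big)\sin N\varphi .$$

We have $1-\tilde\beta=\gamma$ for parallel transport and $1-\tilde\beta\le\gamma+\rho^2\alpha$ for projection. In both cases,

$$\|D^3\Psi\|\le\frac{C\lambda'N^2}\rho\le\frac{C(1-\tilde\beta)}{\rho\,\alpha^{3/2}}\le Cc_1 .$$

Since $\Psi$ vanishes near $0$, we get $\|D^j\Psi(u)\|\le Cc_1\|u\|^{3-j}$ for $j\le3$. So $G$ meets the conditions of Step 2 for small $c_1$ and $\mu$, and $\Delta\le C\rho^2\le10^{-3}$. Yet $f(x_k)-f^*=\lambda\rho^2/2$ for every $k$, which contradicts $Q<1$.

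Thus $\alpha\le C\gamma^{1/a}$, and (23) gives

$$1-Q\le C\min\{\gamma,\ \mu\gamma^{1/a-1}\}\le C\mu^{a/(2a-1)}.\qquad∎$$

### E. Proof of Theorem 3

We use the scaled units. Put $\omega^2=\min\{\alpha\mu,H_0\}$. We may assume $\gamma\le c_2\omega$ for a small constant $c_2$, since otherwise Theorem 1 gives the claim. Apply Appendix C to the reference sequence, with $p_0=0$. Then $p_k=P_km_k$ and

$$H_k=Y_k+\tfrac12\xi_k^2 .$$

*Step 1: the radial momentum acts as friction.* Write $\nu_{k+1}=\tau_kx_{k+1}$. By (9) and (13), $|\tau_k|\le2\sqrt{H_k}$ and $\tau_k=\xi_{k+1}-\frac12\|d_{k+1}\|^2$. Iterating (11) with $\|b_k\|\le\gamma^2$ gives

$$\gamma+\tau_k\ge\beta^{k+1-j}\xi_j\qquad(j\le k). \tag{24}$$

Since $\xi_0=0$, we have $\gamma+\tau_k\ge0$ and $\xi_k\ge-\gamma$ for all $k$. Applying $P_k$ to (8) gives

$$v_k=\gamma p_k+\tau_kq_k-P_kb_k .$$

We claim that $h_k\le10\sqrt{Y_k}$. This holds at $k=0$. If it holds at $k$, Lemma 2 gives $\delta_k+\|b_k\|\le\ell\gamma^2\sqrt{Y_k}$. Hence $\|q_k-p_k\|\le C\sqrt{\ell Y_k}$, and (18) becomes

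$$\big|Z_{k+1}-Z_k+(\gamma+\tau_k)\|p_k\|^2\big|\le C\sqrt\ell\,\big(\gamma+\sqrt{H_k}\big)Y_k. \tag{25}$$

Thus $Y_{k+1}\ge\frac45Y_k$, and $h_{k+1}\le5\sqrt{Y_k}+2\sqrt{2Y_{k+1}}\le10\sqrt{Y_{k+1}}$. This proves the claim.

*Step 2: the friction reaches the level $\omega$.* Let $k_1$ be the first index with $H_{k_1}\le\omega^2$. By (16), $k_1\le C\log(2+\Delta/\mu)/\gamma$. Also $H_{k_1}\ge\frac45\omega^2$, by (13) if $k_1>0$ and because $H_0=\omega^2$ otherwise. Repeated use of Lemma 5 from $k_1$ gives

$$H_k\le2\omega^2\quad(k\ge k_1),\qquad\sum_{k\ge k_1}\sqrt{H_k}\le C\omega/\gamma. \tag{26}$$

For $k\ge k_1$ we therefore have $\|v_k\|\le C\omega(\|p_k\|+\sqrt{\ell Y_k})$. As $\omega\|e_k\|\le\sqrt{2F_k}$, both (19) and (20) hold.

Let $N_1=\lfloor1/(20\gamma)\rfloor$, and consider $k_1\le k<k_1+N_1$. On this window, (12) and (14) show that $E_k$ loses at most $(\frac15+C\sqrt\ell)\omega^2$. Hence $H_k\ge\omega^2/2$ there.

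On the same window, (14) gives $\sum\|p_k\|^2\le C\omega$. Summing (20) and using $|I_k|\le2\zeta\|p_k\|\le C\omega$ gives $\sum F_k\le C\omega$. So some $k_2$ in the window has $Y_{k_2}\le C\gamma\omega\le\omega^2/4$. It follows that $\xi_{k_2}^2\ge\omega^2/2$. Since $\xi_{k_2}\ge-\gamma$, we conclude that $\xi_{k_2}\ge\omega/\sqrt2$.

*Step 3: fast decay.* By (24), $\gamma+\tau_k\ge\omega/2$ for $k_2\le k<k_3:=k_2+N_1$. For these $k$, (25) and (26) imply (21). Lemma 6 gives

$$Y_{k_3}\le C\omega^2\exp(-c\omega/\gamma),$$

with $c$ independent of $\ell$.

*Step 4: the gain persists.* Since $\gamma+\tau_k\ge0$, (25) gives $Z_{k+1}\le\big(1+C\sqrt\ell(\gamma+\sqrt{H_k})\big)Z_k$. With (26), for all $k\ge k_3$,

$$Y_k\le CH_0\exp\big(-c\omega/\gamma+C\sqrt\ell\,(\omega/\gamma+\gamma k)\big).$$

By (16), we also have $Y_k\le CH_0\exp(-c\gamma k)$. For small $\ell_0$, the geometric mean of these two bounds gives

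$$Y_k\le CH_0\exp(-c\omega/\gamma-c\gamma k).$$

Finally, $\delta_k^2\le Y_k$ by Step 1, so (17) gives $\alpha\mathcal E_k\le CY_k$. ∎

## References

[1] J. Chen, T. Zhu, H. Ye, L. Liu, G. Dai, Y. Liu, Y. Jiang, and I. W. Tsang, "Riemannian momentum tracking: Distributed optimization with momentum on compact submanifolds," arXiv:2602.13646.

[2] S. Chen, A. Garcia, M. Hong, and S. Shahrampour, "Decentralized Riemannian gradient descent on the Stiefel manifold," *ICML*, 2021.

[3] K. Deng and J. Hu, "Decentralized projected Riemannian gradient method for smooth optimization on compact submanifolds," arXiv:2304.08241.

[4] Y. Sun, S. Chen, A. Garcia, and S. Shahrampour, "Retraction-free decentralized non-convex optimization with orthogonal constraints," arXiv:2405.11590.

[5] P. Aguié, M. Even, and L. Massoulié, "Improved analysis of the accelerated noisy power method with applications to decentralized PCA," arXiv:2602.03682.

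[6] G. Bécigneul and O.-E. Ganea, "Riemannian adaptive optimization methods," *ICLR*, 2019.

[7] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, 1964.

[8] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291.

[9] M. Hernanz, "The optimal rate constant of heavy-ball momentum on smooth strongly convex functions," arXiv:2611.12310.

[10] A. Orvieto, "Heavy-ball acceleration beyond quadratics via Verlet energies," arXiv:2612.10227.

[11] J. Kim and I. Yang, "Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis," *ICML*, 2022.

[12] D. Martínez-Rubio, "Global Riemannian acceleration in hyperbolic and spherical spaces," *ALT*, 2022.

[13] V. Roulet and A. d'Aspremont, "Sharpness, restart, and acceleration," *SIAM J. Optim.*, vol. 30, 2020.

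[14] A. Karoni, B. Leimkuhler, and G. Stoltz, "Friction-adaptive descent: A family of dynamics-based optimization methods," arXiv:2306.06738.

[15] X. Wu, R. Ward, and L. Bottou, "WNGrad: Learn the learning rate in gradient descent," arXiv:1803.02865.

[16] N. Marumo and A. Takeda, "Parameter-free accelerated gradient descent for nonconvex minimization," *SIAM J. Optim.*, vol. 34, 2024.

[17] F. Alimisis, A. Orvieto, G. Bécigneul, and A. Lucchi, "A continuous-time perspective for modeling acceleration in Riemannian optimization," *AISTATS*, 2020.

[18] H. Ye, L. Luo, Z. Zhou, and T. Zhang, "Multi-consensus decentralized accelerated gradient descent," arXiv:2005.00797.

[19] F. H. Clarke, R. J. Stern, and P. R. Wolenski, "Proximal smoothness and the lower-$C^2$ property," *J. Convex Anal.*, vol. 2, 1995.

[20] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444.
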